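# Spurious Vorticity in Stationary Planar Navier–Stokes Flow with a Convective Boundary Condition: A Lower Bound at High Reynolds Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unforced two-dimensional stationary Navier–Stokes equations are considered in a rectangular channel, with a nonnegative normal inflow of positive flux and with the convective boundary condition at the outlet. Simon and Notsu used this model to design obstacles that maximize $\int|\nabla\times u|^2$. We ask how much vorticity is produced by the outflow condition itself. It is shown that, for small viscosity $\nu$, every weak solution satisfies $\int|\nabla\times u|^2\ge c\,\nu^{-1/6}$. This holds around any fixed obstacle bounded by a $C^{1,1}$ Jordan curve, and it also holds in the empty channel. There, for parabolic inflow, the do-nothing condition admits Poiseuille flow, whose vorticity does not depend on $\nu$. We also prove that the vorticity of a solution controls its full velocity gradient in $L^2$, up to an error of order $\nu$ and with a constant independent of $\nu$.

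*2020 Mathematics Subject Classification.* 35Q30, 76D05, 49Q10.

*Keywords.* Navier–Stokes equations, convective boundary condition, vorticity, Bernoulli pressure, vanishing viscosity.

## Introduction

A channel flow has to be truncated before it can be computed or optimized, and a boundary condition must then be chosen on the artificial outlet. When the objective of the optimization is an integral over the whole computational domain, any disturbance caused by this choice is counted in the objective.

Three choices are relevant here:
$$-pn+\nu\partial_nu=0,\tag{BC0}$$
$$-pn+\nu\partial_nu=\tfrac12(u\cdot n)u,\tag{BC1}$$
$$-pn+\nu\partial_nu=\tfrac12\min(u\cdot n,0)\,u.\tag{BC2}$$
The do-nothing condition (BC0) provides no energy estimate for large data. The convective condition (BC1) and the directional do-nothing condition (BC2) both belong to a family introduced by Bruneau and Fabrie [3] to repair this. Braack and Mucha [2] analyzed (BC2). Simon and Notsu [14, 15] studied (BC1), which is smooth in $u$ and therefore has a convenient adjoint. In [14] they look for an obstacle of given area, with boundary $\Gamma_{\rm f}$, that minimizes
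$$\mathcal G=\alpha\,|\Gamma_{\rm f}|-\frac\gamma2\int_\Omega|\nabla\times u|^2,\qquad \alpha,\gamma>0.$$

This suggests a control experiment. Remove the obstacle, keep the parabolic inflow of [14], and let the viscosity decrease. Under (BC0) and (BC2), Poiseuille flow is a solution for every $\nu$, and its vortex functional $\int|\nabla\times u|^2$ is constant. *Does (BC1) also admit a family of solutions whose vortex functional stays bounded?*

We show that it does not. Suppose that there is no external force and that the inflow is normal, nonnegative and not identically zero. Then, for small $\nu$, **every** weak solution satisfies
$$\int_\Omega|\nabla\times u|^2\ge c_0\,\nu^{-1/6}$$
(Theorem 3.1). The channel may be empty or may contain one fixed $C^{1,1}$ obstacle. We assume neither uniqueness, nor symmetry, nor absence of backflow, nor any bound on the velocity.

That rewriting the convective term changes the natural outflow condition, and distorts computed channel flows, goes back to Heywood, Rannacher and Turek [8]. Neustupa and Winter [13] examined numerically the role of the coefficient of the nonlinear boundary term. The analytical results of [14, 15] on (BC1) concern existence, uniqueness and upper bounds at fixed viscosity. In the vanishing viscosity regime, Yang, Martinez, Mazzucato and Vasseur [17] studied dissipation near an outflow boundary on which the velocity is prescribed. Gui, Xie and Xu [7] classified the smooth steady Euler flows in bounded impermeable domains and periodic strips that arise as locally strong limits. We are not aware of an earlier lower bound under (BC1) that diverges as $\nu\to0$.

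The mechanism is as follows. As $\nu\to0$, (BC1) forces the Bernoulli pressure $\Phi=p+\frac12|u|^2$ to vanish wherever fluid crosses the outlet. Bernoulli's law and the maximum principle then give $\Phi\le0$ everywhere. In the absence of boundary layers, however, the momentum balance makes the mean of $\Phi$ positive.

The tools behind this outline are classical. The maximum principle for $\Phi$ and the local estimate for the vorticity gradient were used by Gilbarg and Weinberger [5], and Bernoulli's law on no-slip walls by Amick [1]. The combination of the maximum principle with a Pohozaev identity, and the level set identity in Lemma 3.6, are due to Korobkov, Pileckas and Russo [11, 12]. Our thin boundary correctors are in the spirit of Kato [10]. Truncated stream functions appear as test functions, for example, in [16].

Two further difficulties have to be overcome. First, a power of $\nu$ cannot be extracted from a limiting Euler flow, so we work with the viscous streamlines themselves. Second, the vorticity of a general solenoidal field does not control its gradient near an open outlet. We prove that it does so for solutions, uniformly in $\nu$ (Theorem 2.1).

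Section 1 contains the setting and two auxiliary estimates. Section 2 compares the vortex functional with the Dirichlet integral, and Section 3 proves the lower bound. Section 4 collects conclusions and open points. A Liouville lemma and a comment on existence are deferred to the Appendix.

## 1. Preliminaries

### 1.1. Governing equations and notation

Let $D=(0,L)\times(0,1)$, with points $z=(x,y)$. Its left side is $\Gamma_{\rm in}$, its right side is $\Gamma_{\rm out}$, and its two walls form $\Gamma_{\rm w}$. Throughout the paper we assume:

**(H)** $\Omega=D\setminus K$, where $K\subset D$ is either empty or the closure of a Jordan domain with $C^{1,1}$ boundary $\Gamma_{\rm f}$. The inflow profile satisfies $g\in H_0^1(0,1)$, $g\ge0$ and $F:=\int_0^1g\,dy>0$.

We study
$$\begin{cases}-\nu\Delta u+(u\cdot\nabla)u+\nabla p=0,\quad \operatorname{div}u=0&\text{in }\Omega,\\ u=(g,0)&\text{on }\Gamma_{\rm in},\\ u=0&\text{on }\Gamma_{\rm w}\cup\Gamma_{\rm f},\\ -pn+\nu\partial_nu=\frac12(u\cdot n)u&\text{on }\Gamma_{\rm out}.\end{cases}\tag{SE}$$

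Let $\mathbf H^1_{\Gamma_0}$ consist of the fields in $H^1(\Omega)^2$ that vanish on $\Gamma_0=\partial\Omega\setminus\Gamma_{\rm out}$. We write $(\cdot,\cdot)_A$ for the inner product of $L^2(A)$. Inner products and norms without a subscript are those of $L^2(\Omega)$. For a scalar function, $\operatorname{curl}\chi=(\partial_y\chi,-\partial_x\chi)$. Constants $c$ never depend on $\nu$ or on the solution.

With $d=\operatorname{dist}(\cdot,\partial\Omega)$, the trace theorem gives
$$\int_{\{d<s\}}|v|^j\le c\,s\,\|v\|_{H^1(\Omega)}^j,\qquad j=2,4,\quad s>0.\tag{1.1}$$
We also recall that on a bounded Lipschitz domain the divergence has a bounded right inverse from the mean-free functions in $L^j$ to $W_0^{1,j}$, for $1<j<\infty$ [4, Section III.3]. If the fields are allowed to be nonzero on one side of the domain, the restriction on the mean disappears.

### 1.2. Weak formulation and basic estimates

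A *weak solution* is a pair $(u,p)\in H^1(\Omega)^2\times L^2(\Omega)$ such that $u$ is solenoidal, takes the Dirichlet data, and satisfies
$$\nu(\nabla u,\nabla\varphi)+((u\cdot\nabla)u,\varphi)-(p,\operatorname{div}\varphi)=\tfrac12(u_1u,\varphi)_{\Gamma_{\rm out}}\qquad\forall\varphi\in\mathbf H^1_{\Gamma_0}.\tag{1.2}$$
Weak solutions exist for every $\nu>0$; see [14, Theorem 1.2] and the Appendix. They are smooth inside $\Omega$.

We extend $u$ by zero into $K$ and across the walls, and set
$$\psi(x,y)=\int_0^yu_1(x,t)\,dt,\qquad\omega=\nabla\times u=\partial_xu_2-\partial_yu_1,\qquad\Phi=p+\tfrac12|u|^2.$$
Then $u=\operatorname{curl}\psi$. The function $\psi\in H^2(D)$ equals $0$ on the lower wall and $F$ on the upper wall, and it is constant on $K$. Since $(u\cdot\nabla)u=\frac12\nabla|u|^2+\omega\nabla\psi$, we have in $\Omega$
$$\nabla\Phi=-\omega\nabla\psi-\nu\operatorname{curl}\omega,\qquad\nu\Delta\omega=u\cdot\nabla\omega,\qquad\nu\Delta\Phi-u\cdot\nabla\Phi=\nu\omega^2.\tag{1.3}$$

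For arbitrary $\varphi\in H^1(\Omega)^2$ define
$$\mathcal L(\varphi)=\nu(\nabla u,\nabla\varphi)+(\omega\nabla\psi,\varphi)-(\Phi,\operatorname{div}\varphi)+\frac12\int_{\Gamma_{\rm out}}u_2(u_2\varphi_1-u_1\varphi_2).\tag{1.4}$$
Equation (1.2) says that $\mathcal L$ vanishes on $\mathbf H^1_{\Gamma_0}$. The second and fourth terms of $\mathcal L$ vanish whenever $\varphi$ is parallel to $u$. Choosing $\operatorname{div}\varphi=p$ in (1.2), we also obtain
$$\|\Phi\|\le c\big(\nu\|u\|_{H^1}+\|u\|_{H^1}^2\big).\tag{1.5}$$

The first lemma says that a thin band of streamlines carries little kinetic energy.

**Lemma 1.1.** *Let $J\subset\mathbb R$ be a bounded interval, let $\ell$ be a segment whose length lies between two fixed positive constants, and let $f\in H^2(\ell)$. Then*
$$\int_{\{f\in J\}}|f'|^2\le c\,|J|\,\|f'\|_{H^1(\ell)}.$$
*Consequently $\int_{\Omega\cap\{\psi\in J\}}|u|^2\le c\,|J|\,\|u\|_{H^1}$.*

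*Proof.* Let $T(t)=|J\cap(-\infty,t)|$, so that $0\le T\le|J|$. The first integral equals $\int_\ell T(f)'f'$, and integration by parts bounds it by $|J|\,(2\|f'\|_{L^\infty}+\|f''\|_{L^1})$. For the second claim, apply this to $\psi$ on the horizontal and vertical cross-sections of $D$ and integrate. ∎

The second lemma is a local form of (BC1).

**Lemma 1.2.** *Let $G$ be an axis-parallel rectangle with side lengths in $[1,6]$ and right side $\Gamma$. Let $(u,p)\in H^1(G)^2\times L^2(G)$ with $\operatorname{div}u=0$. Suppose that (1.2) holds in $G$, with viscosity $\mu$ and outlet $\Gamma$, for all $\varphi\in H^1(G)^2$ vanishing on $\partial G\setminus\Gamma$. For $b\in\mathbb R^2$ put $v=u-b$ and $q=p+\frac12b_1^2$. Then, for the same $\varphi$,*
$$(q,\operatorname{div}\varphi)_G+\frac{b_1b_2}2\int_\Gamma\varphi_2=\mu(\nabla v,\nabla\varphi)_G+((u\cdot\nabla)v,\varphi)_G-\frac12(u_1v+v_1b,\varphi)_\Gamma,\tag{1.6}$$
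*and, with an absolute constant $c$,*
$$|b_1b_2|+\|q\|_{L^2(G)}\le c\big(\mu+|b|+\|u\|_{L^4(G)}\big)\|v\|_{H^1(G)}.\tag{1.7}$$

*Proof.* Identity (1.6) follows from $u_1u=b_1b+u_1v+v_1b$ and $\int_\Gamma\varphi_1=\int_G\operatorname{div}\varphi$. Moreover,
$$(u_1v,\varphi)_\Gamma=(u,\nabla(v\cdot\varphi))_G.\tag{1.8}$$
Hence the right side of (1.6) is bounded by $\|\varphi\|_{H^1(G)}$ times the right side of (1.7). A solenoidal $\varphi$ of bounded norm with $\int_\Gamma\varphi_2=1$ gives the bound on $b_1b_2$. Choosing $\operatorname{div}\varphi=q$ then gives the bound on $q$. ∎

## 2. Coercivity of the Vortex Functional

The aim of this section is the following estimate.

**Theorem 2.1.** *Assume (H). There is a constant $c$, depending only on $\Omega$, such that every weak solution with any $\nu>0$ satisfies*
$$\|\nabla u\|^2\le c\big(\|\nabla\times u\|^2+\nu^2\big).$$

The equation is essential here. If $\chi$ is a smooth cutoff near the midpoint of $\Gamma_{\rm out}$, the solenoidal fields $v=\operatorname{curl}(\chi e^{j(x-L)}\sin jy)\in\mathbf H^1_{\Gamma_0}$ have $\|\nabla v\|^2$ of order $j^3$, whereas $\|\nabla\times v\|^2=O(j)$.

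### 2.1. The flow at the viscous scale

For $y_*\in[0,1]$ and $r>0$, put
$$\hat u(z)=\frac r\nu\,u\big((L,y_*)+rz\big),\qquad\hat p(z)=\frac{r^2}{\nu^2}\,p\big((L,y_*)+rz\big).$$
This pair solves the rescaled problem with viscosity $1$ and outlet on $\{x=0\}$. Let $Q_s=(-s,0)\times(-s,s)$. We always take $r$ so small that $Q_8$ meets neither the rescaled inlet nor the rescaled obstacle. Define
$$k(z)=\mathbf 1_{Q_4}(z)+\frac{|x|}{1+|z|^2},$$
$$e=\|\nabla\hat u\|_{L^2(Q_2)},\qquad\lambda^2=\int k\,|\nabla\hat u|^2,\qquad\varpi^2=\int k\,|\nabla\times\hat u|^2,$$
where the integrals are taken over $(-L/r,0)\times\mathbb R$.

We need a Liouville property for irrotational flows, which is proved in the Appendix.

**Lemma 2.2.** *Let $v$ be solenoidal and irrotational in $\{x<0\}$, with $\int_{\{x<0\}}k|\nabla v|^2<\infty$. Suppose that its trace on $\{0\}\times(-3,3)$ satisfies*
$$v_2'=b_2v_2+\tfrac12\lambda v_2^2-B,\qquad v_1'=\tfrac12\big(\beta+b_1v_2+b_2v_1+\lambda v_1v_2\big)\tag{2.1}$$
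*for real constants $b_1,b_2,B,\beta$ and $\lambda\ge0$ with $\lambda\beta=b_1b_2$. Then $v$ is constant.*

It implies that the gradient cannot concentrate at the viscous scale unless vorticity is present.

**Lemma 2.3.** *For every $\varepsilon>0$ there are $r_\varepsilon\in(0,1)$ and $c_\varepsilon$, depending only on $\varepsilon$ and $\Omega$, such that*
$$r\le r_\varepsilon\ \text{ and }\ \|\hat u\|_{L^4(Q_8)}\le1\quad\Longrightarrow\quad e^2\le\varepsilon\lambda^2+c_\varepsilon\varpi^2.$$

*Proof.* Otherwise there are rescaled solutions $\hat u^n$ with
$$r_n\to0,\qquad\|\hat u^n\|_{L^4(Q_8)}\le1,\qquad e_n^2>\varepsilon\lambda_n^2+n\varpi_n^2.$$
Since $e_n\le\lambda_n$, we have $\lambda_n>0$ and $\varpi_n/\lambda_n\to0$. We pass to subsequences freely.

If a wall meets $Q_3$ for all $n$, let $b^n=0$. In this case $\hat u^n$ vanishes on a fixed open part of $Q_4$. If no wall meets $Q_3$, let $b^n$ be the mean of $\hat u^n$ over $Q_3$. In both cases $b^n$ is bounded. Put
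$$v^n=\frac{\hat u^n-b^n}{\lambda_n},\qquad q^n=\frac{\hat p^n+\frac12(b_1^n)^2}{\lambda_n},\qquad\beta^n=\frac{b_1^nb_2^n}{\lambda_n}.$$
By Poincaré's inequality, $v^n$ converges weakly to a field $v$, both in $H^1(Q_4)$ and in $H^1_{\rm loc}(\{x<0\})$. The limit is solenoidal and irrotational, hence analytic, and $\int k|\nabla v|^2\le1$. Let $G_n$ be the part of $Q_3$ between the walls. By (1.7), both $\beta^n$ and $\|q^n\|_{L^2(G_n)}$ are bounded.

*Step 1: the limit is zero.* By the choice of $b^n$, it is enough to show that $v$ is constant. If a wall stays at bounded distance from the origin, then $\nabla v$ vanishes on an open set, and we are done. If $\lambda_n\to\infty$, then $v^n\to0$ in $L^4(Q_3)$, and we are done again.

In the remaining case $G_n=Q_3$, and we may assume that $\lambda_n\to\lambda\ge0$, $b^n\to b$, $\beta^n\to\beta$ and $q^n\rightharpoonup q$. Then $\lambda\beta=b_1b_2$. Also $\hat u^n\to U:=b+\lambda v$ in $L^4(Q_3)$ and in $L^4(\Gamma)$, where $\Gamma=\{0\}\times(-3,3)$. Dividing (1.6) by $\lambda_n$ and passing to the limit gives
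$$(q,\operatorname{div}\varphi)_{Q_3}+\frac\beta2\int_\Gamma\varphi_2=(\nabla v,\nabla\varphi)_{Q_3}+((U\cdot\nabla)v,\varphi)_{Q_3}-\frac12(U_1v+v_1b,\varphi)_\Gamma.$$
Since $\Delta v=0$ and $(U\cdot\nabla)v=\nabla(b\cdot v+\frac\lambda2|v|^2)$, we find $q=B-b\cdot v-\frac\lambda2|v|^2$ for a constant $B$. For smooth $\varphi$, the Cauchy–Riemann equations for $v$ give
$$(\nabla v,\nabla\varphi)_{Q_3}=\int_\Gamma(v_2\,\partial_y\varphi_1-v_1\,\partial_y\varphi_2).$$
Therefore, on $\Gamma$,
$$q=-v_2'-\tfrac12(U_1+b_1)v_1,\qquad\tfrac12\beta=v_1'-\tfrac12(U_1v_2+b_2v_1).$$
These are the equations (2.1), so $v$ is constant by Lemma 2.2.

*Step 2: the convergence is strong.* By Step 1, $v^n\to0$ in $L^4(Q_3)$ and in $L^2$ of its right side. Let $\zeta$ be a smooth cutoff that equals $1$ on $Q_2$ and vanishes on the other three sides of $Q_3$. Divide (1.6) on $G_n$ by $\lambda_n$ and take $\varphi=\zeta^2v^n$. This field is admissible, because $b^n=0$ whenever a wall meets $Q_3$.

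By (1.8) and the bounds above, every term other than $\int\zeta^2|\nabla v^n|^2$ tends to zero. Hence $e_n/\lambda_n\to0$, which contradicts $e_n^2>\varepsilon\lambda_n^2$. ∎

### 2.2. Summation along the outlet

*Proof of Theorem 2.1.* Let $\tau>0$ be small and let $\varepsilon=\tau^4$. In this proof the constants denoted by $c$ are absolute.

*Step 1: choice of scales.* For $y\in\mathbb R$, let $r(y)$ be the largest $r\le r_\varepsilon$ such that
$$r^2\int_{(L,y)+Q_{8r}}|u|^4\le\nu^4.$$
This function is positive, and it is $\frac18$-Lipschitz by inclusion of rectangles. Put $y_0=0$, $r_j=r(y_j)$ and $y_{j+1}=y_j+r_j$, and keep the finitely many $j$ with $y_j\le1$.

Let $\hat u^j,e_j,\lambda_j,\varpi_j$ refer to the center $y_j$ and the scale $r_j$. Then $\|\hat u^j\|_{L^4(Q_8)}\le1$, with equality when $r_j<r_\varepsilon$.

If $|y-y_j|<4r_j$, then $\frac23r(y)\le r_j\le2r(y)$. Hence the rectangles $(L,y_j)+Q_{4r_j}$ have bounded overlap. Also, for $t=L-x>0$,
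$$\sum_j\frac{r_j\,t}{r_j^2+t^2+(y-y_j)^2}\le2\sum_j\int_{y_j}^{y_{j+1}}\frac{t\,dy'}{t^2+(y-y')^2}\le2\pi.$$
It follows that
$$\sum_j\frac{\nu^2}{r_j^2}\lambda_j^2\le c\|\nabla u\|^2,\qquad\sum_j\frac{\nu^2}{r_j^2}\varpi_j^2\le c\|\omega\|^2.\tag{2.2}$$

*Step 2: reduction to the viscous scale.* For solenoidal fields, $|\nabla u|^2=\omega^2-2\det\nabla u$. The map
$$\Pi(a)=\big(\operatorname{sgn}a_1\,(|a_1|-|a_2|)_+,\ \operatorname{sgn}a_2\,(|a_2|-|a_1|)_+\big)$$
is a Lipschitz retraction onto the union of the coordinate axes, and $|a-\Pi(a)|=\sqrt2\min(|a_1|,|a_2|)$. At every point one component of $\Pi(u)$ vanishes, so $\det\nabla\Pi(u)=0$ almost everywhere.

Set
$$\theta=\Big(1-\frac{2(L-x)}{r(y)}\Big)_+,\qquad\tilde u=u-\theta\,(u-\Pi(u)).$$
Since $u=\Pi(u)$ on the inlet and the walls, $\tilde u$ and $\Pi(u)$ have the same trace on $\partial D$. The integral of the Jacobian of an $H^1$ map depends only on its trace. Hence $\int_D\det\nabla\tilde u=0$.

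For $y_j\le y\le y_{j+1}$, the function $\theta$ is supported in $(L,y_j)+\overline{Q_{r_j}}$ and satisfies $|\nabla\theta|\le c/r_j$. Let $a^j$ be the mean of $\hat u^j$ over $Q_1$, and let $\rho_j=\min(|a^j_1|,|a^j_2|)$. Poincaré's inequality gives
$$\|\nabla u\|^2-\|\omega\|^2=2\int_D(\det\nabla\tilde u-\det\nabla u)\le c\sum_j\frac{\nu^2}{r_j^2}\,(e_j^2+\rho_j^2).\tag{2.3}$$

*Step 3: the mean velocity is close to an axis.* We claim that
$$\rho_j\le c\tau\lambda_j+c\tau^{-1}e_j\qquad\text{if }r_j<r_\varepsilon.\tag{2.4}$$
If a wall meets $Q_1$, then $|a^j|\le ce_j$ by Poincaré's inequality in $Q_2$. If no wall meets $Q_1$, then (1.7) gives $|a_1^ja_2^j|\le ce_j$, which proves (2.4) when $|a^j|>\tau$.

For $|a^j|\le\tau$ we use the improved Sobolev–Poincaré inequality of Hurri-Syrjänen [9]. For the rectangle $Q_8$ it reads
$$\inf_{b\in\mathbb R^2}\|v-b\|_{L^4(Q_8)}\le c\,\big\|\operatorname{dist}(\cdot,\partial Q_8)^{1/2}\nabla v\big\|_{L^2(Q_8)}.$$
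Thus $1=\|\hat u^j\|_{L^4(Q_8)}\le c(|a^j|+\lambda_j)$. For small $\tau$ this bounds $\lambda_j$ from below by an absolute constant, and so $\rho_j\le\tau\le c\tau\lambda_j$. This proves (2.4).

At most $2/r_\varepsilon$ indices have $r_j=r_\varepsilon$, and for them $\rho_j\le c$. Combining (2.2)–(2.4) with Lemma 2.3, we obtain
$$\|\nabla u\|^2\le c\tau^2\|\nabla u\|^2+\big(1+c\,c_\varepsilon\tau^{-2}\big)\|\omega\|^2+c\,r_\varepsilon^{-3}\nu^2.$$
A sufficiently small $\tau$ allows us to absorb the first term. ∎

## 3. Growth of the Vortex Functional

We now state the main result.

**Theorem 3.1.** *Assume (H). There are $c_0,\nu_0>0$, depending only on $\Omega$ and $g$, such that every weak solution of (SE) with $0<\nu\le\nu_0$ satisfies*
$$\int_\Omega|\nabla\times u|^2\ge c_0\,\nu^{-1/6}.$$

Suppose that the theorem is false. By Theorem 2.1 and Poincaré's inequality, there is then a sequence of solutions with
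$$N:=\nu^{-1/12}\to\infty,\qquad M:=\|u\|_{H^1}=o(N).\tag{3.1}$$
Until the contradiction is reached we work along this sequence, omit its index, and take $N$ large. By (1.5), $\|\Phi\|\le cN^2$. We put
$$\Lambda=N^{-3},\qquad\text{so that}\qquad\Lambda^{1/2}M^{3/2}\to0.\tag{3.2}$$
We shall show that a weighted mean of $\Phi$ is bounded below by a positive constant, and also that it is at most $o(1)$.

### 3.1. Estimates near the boundary

**Lemma 3.2.** *We have $\int_{\Gamma_{\rm out}}|u_1u_2|\to0$. Moreover, there is $\sigma\in[\frac14N^{-13},N^{-13}]$ such that*
$$\int_0^1|u_1\Phi|(L-\sigma,y)\,dy\le cN^{-7/2}.$$

*Proof.* Let $\delta=1/\lceil N^{13}\rceil$, and divide $(L-\delta,L)\times(0,1)$ into squares $S_j$ of side $\delta$. Let $a^j$ be the mean of $u$ over $S_j$, and put
$$e_j=\|\nabla u\|_{L^2(S_j)},\qquad A_j=N+|a^j|+e_j.$$
We have $\sum e_j^2\le N^2$, and (1.1) gives $\delta\sum A_j^4\le cN^4$.

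Dilate $S_j$ to a unit square without changing the values of $u$ and $p$. The viscosity becomes $\nu/\delta\le2N$. By (1.7) with $b=a^j$, the field
$$T=(p,0)+\tfrac12u_1u$$
has $L^2$ norm at most $cA_je_j$ on the unit square. The same bound holds for the $L^1$ norm of $u_1u_2$ on its right side. The $L^2$ norm of $u$ on the unit square is at most $cA_j$.

Since $u_1\Phi=u\cdot T$, scaling back and summing gives
$$\int_{\Gamma_{\rm out}}|u_1u_2|+\frac1\delta\int_{L-\delta}^L\!\int_0^1|u_1\Phi|\le c\,\delta\sum_jA_j^2e_j\le c\,\delta^{1/2}N^3\le cN^{-7/2}.$$
By Fubini's theorem, some $\sigma\in(\delta/2,\delta)$ has the required property. ∎

Fix this $\sigma$ and let $\Omega_\sigma=\{z\in\Omega:d(z)\ge\sigma\}$.

**Lemma 3.3.** $\displaystyle\ \nu\int_{\Omega_\sigma}(1+|u|)\,|\nabla\omega|\le cN^{-13/4}\log N.$

*Proof.* For $\sigma\le s\le1$, let $\zeta=\min\{1,(2d/s-1)_+\}$. Multiplying the vorticity equation in (1.3) by $\zeta^2\omega$ gives
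$$\|\nabla(\zeta\omega)\|^2=\int_\Omega\omega^2|\nabla\zeta|^2+\frac1\nu\int_\Omega\zeta\omega^2\,u\cdot\nabla\zeta.$$
By the Hölder and Gagliardo–Nirenberg inequalities, the last term is at most
$$\frac c{\nu s}\,\|\omega\|\,\|u\|_{L^{53}}\,\|\zeta\omega\|^{51/53}\,\|\nabla(\zeta\omega)\|^{2/53}.$$
Put $Y=\|\nabla(\zeta\omega)\|/N$ and $X=N^{13}/s$. Then $1\le X\le4N^{26}$ and $s^{-2}\le4X$, so $Y^2\le cX(1+Y^{2/53})$. Hence
$$Y\le cX^{1/2+1/104}\le cX^{1/2}N^{1/4},$$
and therefore $\|\nabla\omega\|_{L^2(\{d\ge s\})}\le cN^{31/4}s^{-1/2}$.

By (1.1), the $L^2$ norm of $1+|u|$ on $\{d<2s\}$ is at most $cs^{1/2}N$. Thus each layer $\{s\le d<2s\}$ contributes at most $c\nu N^{35/4}=cN^{-13/4}$. The set $\Omega_\sigma$ is covered by $O(\log N)$ such layers. ∎

### 3.2. The momentum balance

Let $d_K$ be the distance to $K$, let $\kappa=2|K|/|\Gamma_{\rm f}|$, and define
$$\Theta=2+\frac\kappa\sigma\,\mathbf 1_{\{\sigma<d_K<2\sigma\}}.$$
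If $K$ is empty, then $\Theta=2$, and everything that refers to the obstacle is to be omitted. The weight $\Theta$ is positive and its integral is bounded.

**Proposition 3.4.** *Under (3.1),*
$$\int_{\Omega_\sigma}\Theta\,\Phi=\frac L2\int_{\Gamma_{\rm out}}u_1^2+o(1)\ \ge\ \frac L2F^2+o(1).$$

*Proof.* The inequality follows from $\int_{\Gamma_{\rm out}}u_1=F$. To prove the equality, we correct the field $\varphi^0=(x,y-\frac12)$ so that it becomes a test function.

*Step 1: the uncorrected field.* We have $\nabla u:\nabla\varphi^0=\operatorname{div}u=0$. Moreover $\omega\nabla\psi=\operatorname{div}(u\otimes u-\frac12|u|^2I)$, and this tensor is trace-free. Hence $(\omega\nabla\psi,\varphi^0)$ is a boundary integral. The walls and the obstacle contribute nothing to it. Neither does the inlet, where $u\cdot\varphi^0=\varphi^0\cdot n=0$. Adding the outlet term of (1.4), we get
$$\mathcal L(\varphi^0)=-2\int_\Omega\Phi+\frac L2\int_{\Gamma_{\rm out}}u_1^2+\frac12\int_{\Gamma_{\rm out}}\big(y-\tfrac12\big)u_1u_2.\tag{3.3}$$
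The last term is $o(1)$ by Lemma 3.2.

*Step 2: correctors that follow the streamlines.* Let $\chi\in W^{2,4}(\Omega)$ be independent of $N$, with $\partial_y\chi=0$ on $\Gamma_{\rm out}$. Let $H$ be smooth and supported in at most two intervals of length $\Lambda$, with $|H^{(i)}|\le c\Lambda^{-i}$ for $i=0,1,2$. We claim that the solenoidal field
$$w=\operatorname{curl}\big(\chi H(\psi)\big)=H(\psi)\operatorname{curl}\chi+\chi H'(\psi)\,u$$
satisfies $\mathcal L(w)=o(1)$.

Indeed, $\|\nabla w\|\le c\Lambda^{-2}N^2=cN^8$, so the viscous term is $O(N^{-3})$. The part of $w$ parallel to $u$ drops out of the second and fourth terms of (1.4). By Lemma 1.1 and (3.2),
$$|(\omega\nabla\psi,w)|\le cM(\Lambda M)^{1/2}\to0.$$
Finally, the outlet term equals $\frac12\int_{\Gamma_{\rm out}}H(\psi)\,\partial_x\chi\,u_1u_2$, which tends to zero by Lemma 3.2.

*Step 3: the inlet and the walls.* Let $w^1$ be the field of Step 2 for a smooth $\chi_1$ that equals $x/2$ near $\partial D$ and vanishes near $K$, and for $H_1$ with $H_1(0)=1$ and $H_1(F)=-1$. On $\Gamma_{\rm in}\cup\Gamma_{\rm w}$ we have
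$$\varphi^0-w^1=(x,\Psi),\qquad\Psi:=y-\tfrac12+\tfrac12H_1(\psi),$$
and $\Psi=0$ on both walls.

Let $\theta(t)=\min\{1,(2-t/\sigma)_+\}$. The field
$$\xi^1=\big(x\,\theta(\min\{y,1-y\}),\ \Psi\,\theta(x)\big)$$
has the same trace as $\varphi^0-w^1$ on $\Gamma_{\rm in}\cup\Gamma_{\rm w}$. It is bounded and supported in $\{d\le2\sigma\}$. In each component the cutoff depends only on the other variable. Hence, by (1.1),
$$\|\nabla\xi^1\|\le cN^{13/2},\qquad\|\operatorname{div}\xi^1\|\le c\,\sigma^{1/2}\Lambda^{-1}N\le cN^{-5/2}.$$
The pressure term of $\mathcal L(\xi^1)$ is therefore $O(N^{-1/2})$, and the viscous term is $O(N^{-9/2})$. The two remaining terms are $O(\sigma^{1/2}N^2)$, by (1.1) and the $L^4$ trace inequality. Thus $\mathcal L(\xi^1)=o(1)$.

*Step 4: the obstacle.* The field $\nabla d_K$ is Lipschitz in a fixed collar of $\Gamma_{\rm f}$. By the choice of $\kappa$, the field $\varphi^0-\kappa\nabla d_K$ has zero flux through $\Gamma_{\rm f}$. Cut it off within the collar and correct its divergence there. The stream function of the resulting field is a function $\chi_2\in W^{2,4}(\Omega)$ that vanishes near $\partial D$ and satisfies
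$$\operatorname{curl}\chi_2=\varphi^0-\kappa\nabla d_K\quad\text{on }\Gamma_{\rm f}.$$

Let $w^2$ be the field of Step 2 for $\chi_2$ and for $H_2$ with $H_2(\psi|_K)=1$. Put $\xi^2=\kappa\,\theta(d_K)\nabla d_K$. Then $w^2+\xi^2=\varphi^0$ on $\Gamma_{\rm f}$, and
$$\operatorname{div}\xi^2=-(\Theta-2)+\kappa\,\theta(d_K)\,\Delta d_K.$$
Estimating as in Step 3, we find $\mathcal L(\xi^2)=\int_\Omega(\Theta-2)\Phi+o(1)$.

The field $\varphi^0-w^1-\xi^1-w^2-\xi^2$ belongs to $\mathbf H^1_{\Gamma_0}$, so $\mathcal L$ vanishes on it. Together with (3.3), this gives the asserted equality with $\Omega$ in place of $\Omega_\sigma$. The difference between the two integrals is $O(\sigma^{1/2}N^2)$. ∎

### 3.3. The Bernoulli pressure along streamlines

The boundary of $\Omega_\sigma$ consists of the four sides of a rectangle and the curve $\{d_K=\sigma\}$. Put $\eta=N^{-1/8}$. We call $t\in\mathbb R$ *good* if the following conditions hold.

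1. It is a regular value of $\psi|_\Omega$ and of the restrictions of $\psi$ to the two vertical sides of $\Omega_\sigma$.
2. It is not attained by $\psi$ on the horizontal sides or on $\{d_K=\sigma\}$, and it is attained at most once on the left side.
3. We have $\Phi\le\eta$ at every point of the right side where $\psi=t$.
4. The total variation of $\Phi$ along $\{\psi=t\}\cap\Omega_\sigma$, summed over all components, is at most $\eta$.

**Lemma 3.5.** *The values that are not good form a set of measure $o(\Lambda)$.*

*Proof.* Condition 1 holds almost everywhere by Sard's theorem.

The values taken by $\psi$ on a part of a curve have measure at most the integral of $|u\cdot n|$ over that part. By the no-slip condition, this integral is $O(\sigma^{1/2}M)$ for the horizontal sides and for $\{d_K=\sigma\}$. A regular value attained twice on the left side is attained at a point where $u_1<0$. Since $g\ge0$, such values have measure at most
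$$\int_0^1|u_1(\sigma,y)-g(y)|\,dy\le\sigma^{1/2}M.$$
So condition 2 fails on a set of measure $O(N^{-11/2})$.

By Lemma 3.2, condition 3 fails on a set of measure at most
$$\eta^{-1}\int_0^1|u_1\Phi|(L-\sigma,y)\,dy\le cN^{-27/8}.$$

Finally, by the coarea formula and (1.3), the integral over $t$ of the variation in condition 4 equals
$$\int_{\Omega_\sigma}|u\cdot\nabla\Phi|\le\nu\int_{\Omega_\sigma}|u|\,|\nabla\omega|.$$
By Lemma 3.3, condition 4 fails on a set of measure $O(N^{-25/8}\log N)$. All three bounds are $o(N^{-3})$. ∎

Choose a good value $t_j\in(j\Lambda,(j+1)\Lambda)$ for each $j\in\mathbb Z$, and let
$$\Sigma=\Omega_\sigma\cap\bigcup_j\{\psi=t_j\}.$$
This set is a finite disjoint union of smooth curves. Each of them is either a *loop* in the interior of $\Omega_\sigma$, or an *arc* with both ends on the vertical sides. Arcs lie outside all loops.

By condition 2, every arc has an end on the right side. Conditions 3 and 4 then give
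$$\Phi\le2\eta\quad\text{on every arc}.\tag{3.4}$$
The values of $\psi$ at the two ends of the left side tend to $0$ and $F$. Hence some $t_j$ is attained on that side, and *at least one arc joins the left side to the right side*.

By (1.3), the maximum principle for $\Phi$ holds inside any loop whose interior lies in $\Omega$. For loops that surround the obstacle we use the following substitute.

**Lemma 3.6.** *Let $C$ and $C'$ be disjoint loops that both enclose $K\ne\emptyset$, with $C$ inside $C'$. Then $\min_C\Phi\le\max_{C'}\Phi$.*

*Proof.* Suppose not. Choose a smooth nondecreasing function $\zeta$ that equals $0$ near $(-\infty,\max_{C'}\Phi]$ and $1$ near $[\min_C\Phi,\infty)$. Let $\rho=\zeta(\Phi)$ between the loops, $\rho=1$ inside $C$, and $\rho=0$ outside $C'$. Then $\rho\in C_c^\infty(D)$.

Likewise, $\Phi\nabla\rho$ is the gradient of a function in $C_c^\infty(D)$, built from a primitive of $s\zeta'(s)$. Hence $(\Phi,u\cdot\nabla\rho)=0$, and $\mathcal L(\rho u)=0$ reduces to
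$$0=(\nabla u,\nabla(\rho u))=(\omega,\nabla\times(\rho u))=\int_\Omega\rho\,\omega^2-\int_\Omega\omega\nabla\psi\cdot\nabla\rho.$$
Since $\nabla\rho$ has compact support in $\Omega$, we have $(\operatorname{curl}\omega,\nabla\rho)=0$. By (1.3), therefore,
$$\int_\Omega\rho\,\omega^2+\int_\Omega\nabla\Phi\cdot\nabla\rho=0.$$
The second integrand equals $\zeta'(\Phi)|\nabla\Phi|^2\ge0$ between the loops and vanishes elsewhere. It follows that $\nabla\rho=0$, which is impossible. ∎

For a polygonal path $\mathcal P$ in $\Omega_\sigma$, define
$$\mathcal E(\mathcal P)=\sup_J\int_{\mathcal P\cap\{\psi\in J\}}|d\Phi|,$$
where $J$ runs over the closed intervals of length $2\Lambda$. Let $m(z)$ be the infimum of $\mathcal E(\mathcal P)$ over all such paths from $z$ to a point of an arc. The quantity $\mathcal E$ is subadditive under concatenation. Hence $m$ is locally Lipschitz in the interior of $\Omega_\sigma$, it vanishes on the arcs, and
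$$\operatorname{osc}_\ell m\le\mathcal E(\ell)\qquad\text{for every segment }\ell\subset\Omega_\sigma.\tag{3.5}$$

Although a path may pass through many bands of streamlines, the next lemma shows that only two of them matter for an upper bound on $\Phi$.

**Lemma 3.7.** *We have $\Phi\le2m+9\eta$ on $\Omega_\sigma\setminus\Sigma$.*

*Proof.* Let $\mathcal P$ be a path from $z\notin\Sigma$ to an arc, stopped at its first point on an arc. We modify it as follows. Follow $\mathcal P$ until it meets a loop. Run along that loop, less than once around, to the point where $\mathcal P$ meets it for the last time. Then resume $\mathcal P$ and repeat.

The new path meets each loop in at most one connected piece, and it ends outside all loops. It therefore crosses exactly those loops $C_1,\dots,C_n$ that enclose $z$, in order from the innermost to the outermost. Any other loop that it meets is approached and left on the outside.

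Choose a point $z_i$ of the new path on each $C_i$. Let $z_0=z$, and let $z_{n+1}$ be the end point. Between $z_i$ and $z_{i+1}$ the path crosses no curve of $\Sigma$. Just outside a loop of level $t_j$, the function $\psi-t_j$ has a fixed sign. Hence $\psi$ stays in a single interval $[t_j,t_{j+1}]$ between $z_i$ and $z_{i+1}$.

On this stretch, the pieces taken from $\mathcal P$ contribute at most $\mathcal E(\mathcal P)$ to the variation of $\Phi$. The pieces along loops contribute at most $2\eta$, by condition 4. Thus
$$|\Phi(z_{i+1})-\Phi(z_i)|\le\mathcal E(\mathcal P)+2\eta,\qquad0\le i\le n.$$
In particular, (3.4) gives $\Phi(z_n)\le\mathcal E(\mathcal P)+4\eta$.

Let $C_1,\dots,C_i$ be those of the loops whose interiors lie in $\Omega$, where possibly $i=0$. The maximum principle and condition 4 give $\Phi(z)\le\Phi(z_i)+\eta$. If $i=n$, this suffices. If $i<n$, then $C_{i+1},\dots,C_n$ enclose $K$. Lemma 3.6 and condition 4 give $\Phi(z_{i+1})\le\Phi(z_n)+2\eta$, so
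$$\Phi(z)\le\Phi(z_{i+1})+\mathcal E(\mathcal P)+3\eta\le2\mathcal E(\mathcal P)+9\eta.$$
Taking the infimum over $\mathcal P$ proves the lemma. ∎

**Lemma 3.8.** $\displaystyle\ \int_{\Omega_\sigma}\Theta\,m\to0.$

*Proof.* Let $\ell\subset\Omega_\sigma$ be a segment whose length is bounded below. The tangential component of the first identity in (1.3), together with Lemma 1.1, gives
$$\mathcal E(\ell)\le c\Lambda^{1/2}\Big(\int_\ell|u|^2+|\nabla u|^2\Big)^{3/4}+\nu\int_\ell|\nabla\omega|.$$
Consider a family $\ell_s$ of such segments that sweeps out a region with Jacobian bounded above and below. By Hölder's inequality, (3.2), (3.5) and Lemma 3.3,
$$\int\operatorname{osc}_{\ell_s}m\,ds\le c\Lambda^{1/2}M^{3/2}+c\nu\int_{\Omega_\sigma}|\nabla\omega|\to0.\tag{3.6}$$

Fix $h\in(0,L)$ so small that $\{0\le d_K\le2h\}$ lies inside $D$ and that normal coordinates are bi-Lipschitz on the collar $\{0<d_K\le2h\}$. Cover the compact connected set $\overline D\cap\{d_K\ge h\}$ by finitely many axis-parallel rectangles that meet it, are relatively open in $\overline D$, and lie at positive distance from $K$. Take $[0,h)\times[0,1]$ as the first of them. For small $\sigma$, their intersections $R_i$ with $\Omega_\sigma$ are rectangles. Any two are linked by a chain in which successive rectangles overlap in an area bounded below.

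Every vertical cross-section of $R_1$ meets the arc that joins the left side to the right side, and $m$ vanishes on that arc. Hence $\int_{R_1}m\to0$ by (3.6). Applying (3.6) in both coordinate directions gives
$$\iint_{R_i\times R_i}|m(z)-m(z')|\,dz\,dz'\to0\qquad\text{for each }i.$$
Following the chains, we conclude that $\int_{R_i}m\to0$ for every $i$.

It remains to treat the collar. For $s\in\Gamma_{\rm f}$, let $\ell_s$ be the normal segment on which $\sigma\le d_K\le2h$. The maximum of $m$ on $\ell_s$ is at most its oscillation plus its mean over the part where $d_K\ge h$. Therefore $\int_{\Gamma_{\rm f}}\max_{\ell_s}m\,ds\to0$. Since $\int_{\ell_s}\Theta\le c$, the lemma follows. ∎

*Proof of Theorem 3.1.* Under (3.1), Proposition 3.4 and Lemmas 3.7 and 3.8 give
$$\frac L2F^2+o(1)\le\int_{\Omega_\sigma}\Theta\,\Phi\le2\int_{\Omega_\sigma}\Theta\,m+9\eta\int_{\Omega_\sigma}\Theta\longrightarrow0.$$
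This contradicts $F>0$. ∎

**Remark 3.9.** (i) Let $K=\emptyset$ and $g=6Fy(1-y)$. The inflow and channel in the computations of [14] correspond to $F=0.2$ and $L=2$. The Poiseuille flow
$$u_P=(g(y),0),\qquad p_P=12\nu F(L-x)$$
satisfies both (BC0) and (BC2), and $\|\nabla\times u_P\|^2=12LF^2$. By Theorem 3.1, every solution under (BC1) satisfies $\|\nabla\times(u-u_P)\|\ge c\,\nu^{-1/12}$ for small $\nu$. This holds for each fixed length $L$, however large.

(ii) For a fixed obstacle as in (H), the objective of [14] satisfies $\mathcal G\le\alpha|\Gamma_{\rm f}|-\frac12\gamma c_0\nu^{-1/6}$ for small $\nu$. The step size rule in [14] relies on $\mathcal G\ge0$. With fixed $\alpha$ and $\gamma$, this fails at such a shape for all sufficiently small $\nu$, whichever solution is selected.

## 4. Conclusion

Under (H), the convective boundary condition admits no family of unforced stationary flows whose vortex functional stays bounded as $\nu\to0$. In the empty channel with parabolic inflow, this is a consequence of the choice of outflow condition, as Table 1 shows.

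**Table 1.** The empty channel with parabolic inflow of flux $F$.

| Condition | Poiseuille flow is a solution | Vortex functional |
|---|---|---|
| (BC0) | Yes | $12LF^2$ for that solution, for all $\nu$ |
| (BC1) | No | At least $c_0\nu^{-1/6}$ for every solution, for small $\nu$ |
| (BC2) | Yes | $12LF^2$ for that solution, for all $\nu$ |

Several points remain open. We do not claim that the exponent $1/6$ is optimal: a Prandtl layer on a wall would contribute order $\nu^{-1/2}$, and a layer of thickness $\nu$ at the outlet order $\nu^{-1}$. Our constants are not explicit, so the theorem does not quantify the effect at the viscosity $\nu=1/100$ used in [14]. Finally, the proof does not locate the excess vorticity, and in the presence of an obstacle it does not separate the physical contribution from the artificial one. It would be useful to know whether an objective that omits a neighborhood of the outlet avoids the effect.

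## Appendix A

*Proof of Lemma 2.2.* The traces belong to $L^j(-3,3)$ for all finite $j$, so they are classical solutions of (2.1). The function $f=v_2+iv_1$ is holomorphic in the variable $\zeta=y-ix$ on the upper half-plane, and
$$\int_{\operatorname{Im}\zeta>0}\frac{\operatorname{Im}\zeta}{1+|\zeta|^2}\,|f'|^2<\infty.\tag{A.1}$$
Condition (A.1) fails for each of the following:

- a meromorphic function with a pole on the real axis;
- a nonconstant polynomial;
- a nonconstant function with a purely imaginary period, because the $n$-th translate of a fixed disc contributes at least $c/n$.

In each case below, the trace of $f$ agrees on $(-3,3)$ with a function $f^*$ that is meromorphic in $\mathbb C$. Near the origin, the extension of $f-f^*$ by zero to the lower half-plane belongs to $H^1$ and satisfies the Cauchy–Riemann equations. Hence $f=f^*$.

Suppose first that $\lambda=0$, so that $b_1b_2=0$. If $b_2=0$, then (2.1) shows that $f$ is a polynomial. If $b_2\ne0$, then $b_1=0$, and $f$ is a linear combination of $1$, $e^{b_2\zeta/2}$ and $e^{b_2\zeta}$. In both cases (A.1) forces $f$ to be constant.

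Suppose now that $\lambda>0$. Then $U=b+\lambda v$ satisfies
$$U_2'=\tfrac12U_2^2-2\mu,\qquad U_1'=\tfrac12U_1U_2$$
for a real constant $\mu$. The Cole–Hopf substitution $\phi(y)=\exp(-\frac12\int_0^yU_2)$ gives $\phi''=\mu\phi$ and $U_1=A/\phi$, with $A$ real. Thus $\phi$ extends to an entire function, and
$$b_2+ib_1+\lambda f=\frac{iA-2\phi'}{\phi}.$$
If $\mu>0$, the right side has an imaginary period, so it is constant. If $\mu\le0$, then $\phi$ is either constant or has a simple real zero. At such a zero the numerator has nonzero real part, which would give a real pole. So $\phi$ is constant, and therefore so is $f$. ∎

*Existence of weak solutions.* The Galerkin argument of [14, Theorem 1.2] needs, for each $\varepsilon>0$, a solenoidal $H^1$ extension $w$ of the Dirichlet data such that
$$\Big|((v\cdot\nabla)v,w)-\tfrac12(v_1v,w)_{\Gamma_{\rm out}}\Big|\le c\,\varepsilon\|\nabla v\|^2$$
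for all solenoidal $v\in\mathbf H^1_{\Gamma_0}$. Hopf's cutoff [6, Lemma IV.2.3] takes care of the volume term. In [14] the boundary term is handled by making $\|w\|_{L^2(\Gamma_{\rm out})}$ small. This is not possible here, since that norm is at least $F$.

The inequality is nevertheless true. Apply Hopf's cutoff near $\Gamma_0$ to a stream function that is smooth near the outlet. With $d_{\rm w}=\min\{y,1-y\}$, we may then arrange that $|w|\le\varepsilon/d_{\rm w}$ on $\Gamma_{\rm out}$. Extending $v$ by zero into $K$ and using Hardy's inequality, we get
$$\int_{\Gamma_{\rm out}}\frac{|v|^2}{d_{\rm w}}=2\int_D\frac{v\cdot\partial_xv}{d_{\rm w}}\le c\|\nabla v\|^2.$$
This bounds the boundary term, and the rest of the existence proof is unchanged.
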